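# A tight (3+ε)-approximation algorithm for the metric *k*-level facility location problem with cardinality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the metric $k$-level facility location problem with cardinality constraints, every client is routed through one open facility on each of $k$ levels, and at most $p_l$ facilities may be opened on level $l$. For every fixed $\varepsilon>0$ we give a randomized polynomial-time $(3+\varepsilon)$-approximation algorithm. The number of levels is part of the input, and no cardinality bound is violated. With high probability the cost is at most $(1+\varepsilon)(F^*+3C^*)$, where $F^*$ and $C^*$ are the opening and connection costs of any feasible solution. The best ratios we can derive from earlier work are 9.75 in general and about 5.21 without opening costs. The constant 3 is tight over all $k$: every smaller ratio is NP-hard to achieve for some constant $k$, even without opening costs.

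**Keywords** $k$-level facility location problem · Cardinality constraints · LP rounding · Hardness of approximation

**Mathematics Subject Classification** 90C27 · 68W25

## 1 Introduction

A bound on the number of open facilities turns uncapacitated facility location into the $p$-facility location problem, or the $p$-median problem when opening is free. For metric $p$-facility location, Jain and Vazirani (2001) obtained the ratio 6. It was lowered to 4 by Jain et al. (2003) and to 3.25 by Charikar and Li (2012). For $p$-median, Li and Svensson (2016) showed that a constant number of surplus facilities can be removed at almost no loss. Cohen-Addad et al. (2025) reached the ratio $2+\varepsilon$, and a recent preprint (OpenAI 2026) gives $1+2/e+\varepsilon$.

In the $k$-level problem a client needs a path of open facilities, one from each level. Without cardinality bounds, Aardal et al. (1999) gave a 3-approximation for all $k$. Byrka and Rybicki (2012) obtained smaller ratios for fixed $k$, which tend to 3 as $k$ grows. Krishnaswamy and Sviridenko (2012) proved a lower bound of 1.61.

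Ortiz-Astorquiza et al. (2017) studied a profit-maximizing model with a cardinality bound on every level. For cost minimization, the available tool is the path reduction (Ageev et al. 2004). It treats whole paths as facilities and multiplies the single-level ratio by 3. This gives 9.75 in general and $3+6/e+\varepsilon\approx5.21$ without opening costs.

Our starting point is the paper of Zhang et al. (2023) on the $k$-level problem with submodular penalties. They also treat paths as facilities, and they end by asking how to account for a facility that lies on many paths. That question affects their stated ratio of 2.9444 for fixed $k$, which we could not verify and do not use. Their augmentation charges a shared facility to only one of its paths, although whichever path is added first must pay for it.

For example, take $k=2$ and put $n$ clients, each with a free first-level facility, at the leaves of a star with unit edges. Put a second-level facility of cost 3 at the center, and free facilities of both levels at a further leaf at distance 2 from the center. The solution that uses only this last leaf costs $3n$, and no single added path improves it. The optimum is at most $n+3$.

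Cardinality bounds are the strictest form of this accounting question, because they tolerate no overcounting. We show that they can be imposed on all levels while keeping the ratio of Aardal et al. up to $\varepsilon$. For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds, with high probability, a feasible solution of cost at most $(1+\varepsilon)(F^*+3C^*)$ (Theorem 1). No constant below 3 is achievable for all $k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2). We do not treat penalties.

The algorithm has three main steps.

1. We replace paths by *templates*. A template is a set of paths with a common last facility, priced so that any $M$ of them can be opened together, where $M$ is a large constant.
2. We round a linear program over templates. Sampled templates are joined in a graph of bounded degree, and for every edge one client receives a path in both ends. These paths prevent the factor 3 of the rounding from multiplying with the factor 3 of the path reduction.
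3. The bounded degree also makes the facility counts concentrated, which lets us restore every bound exactly.

Several ingredients are borrowed. The choice of representatives follows Charikar et al. (2002). Passing to a solution with a constant denominator appears, as we recall it, in Byrka et al. (2026). The coloring rule is that of Ko and Rubenstein (2005), and Lemma 10 adapts Li and Svensson (2016). The lower bound composes coverage instances recursively, in the spirit of Halperin and Krauthgamer (2003) and Krishnaswamy and Sviridenko (2012).

## 2 Problem statement and notation

We are given a set $\mathcal D$ of $n$ clients and disjoint nonempty facility sets $\mathcal F^1,\dots,\mathcal F^k$ in a metric $d$, where distance zero is allowed. Facility $v$ has opening cost $f_v\ge0$, and level $l$ has an integer bound $p_l\ge1$. A *path* is a sequence $P=(v_1,\dots,v_k)$ with $v_l\in\mathcal F^l$. It serves client $j$ at cost
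$$c(j,P)=d(j,v_1)+\sum_{l<k}d(v_l,v_{l+1}).$$
A solution opens at most $p_l$ facilities on level $l$ and assigns each client to a shortest open path. Its cost is the opening cost $F$ plus the connection cost $C$.

Fix a feasible solution minimizing $F+3C$, and call this minimum $\Phi$. Clients that meet at a facility can continue together. We may therefore assume that the solution is a forest of $m$ trees rooted on level $k$, with every open facility in use. For a tree $R$, let $\mathcal D_R$ be its clients and $\Phi(R)$ its share of $\Phi$.

In each tree the number of facilities on level $l$ is nonincreasing in $l$, so we may replace $p_l$ by $\min_{t\le l}p_t$. The algorithm tries every $m\le\min(n,p_k)$, so we regard $m$ as known. Put $e_l=p_l-m$. Then $e_1\ge\dots\ge e_k\ge0$.

Throughout, $\varepsilon\le1/100$ is a sufficiently small constant, $O(\cdot)$ hides absolute constants, and
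$$Q=\lceil\varepsilon^{-10}\rceil,\qquad \sigma=Q^{-4},\qquad \Delta=Q^5,\qquad M=\Delta+1 .$$

A *bundle* $T$ is a nonempty set of paths with the same last facility. Its *excess* on level $l$ is the number of level-$l$ facilities it uses, minus one. At most $m$ bundles whose total excess on each level $l$ is at most $e_l$ form a feasible solution. Define
$$c(j,T)=\min_{P\in T}c(j,P),\qquad s(T,T')=\min_{j\in\mathcal D}\big(c(j,T)+c(j,T')\big).$$
A client attaining the second minimum is a *witness* of the pair. The triangle inequality and the common last facility give
$$|c(j,T)-c(j',T)|\le d(j,j')\le c(j,T)+c(j',T).\tag{1}$$
Applying (1) to a witness gives
$$c(j,T')\le c(j,T)+s(T,T'),\qquad s(T,T'')\le s(T,T')+s(T',T'').\tag{2}$$
For a family $\mathcal S$ of bundles, write $c(j,\mathcal S)=\min_{T\in\mathcal S}c(j,T)$ and $C(\mathcal S)=\sum_jc(j,\mathcal S)$.

A *segment* is a sequence of facilities on consecutive levels. For each pair of endpoints and each $w\in\{0,\dots,3n\}$, compute a segment minimizing its opening cost plus $w$ times its length. We call these segments, and single facilities, *canonical*. The first lemma is the path reduction.

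**Lemma 1** (cf. Ageev et al. 2004) *For each tree $R$ there is a canonical path $P$ with $f(P)+\sum_{j\in\mathcal D_R}c(j,P)\le\Phi(R)$.*

*Proof* Take the path of the client with the shortest route in $R$. By (1) it serves every client of $R$ at no more than three times that client's original cost. Replace it by the canonical path with the same endpoints and $w=|\mathcal D_R|$. □

A *template* $i$ is a bundle with a price $g_i$ and integers $M>a_1(i)\ge\dots\ge a_k(i)=0$. We require that every set of at most $M$ of its paths has opening cost at most $g_i$, and excess at most $a_l(i)$ on each level $l$.

**Lemma 2** *In polynomial time we can construct a family $\mathcal I$ of templates, and compute all values $c(j,i)$ with paths attaining them, such that:*

*(a) every canonical path $P$ is a template with price $f(P)$ and all $a_l=0$;*

*(b) for each tree $R$, some $i\in\mathcal I$ has $a_l(i)\le|R\cap\mathcal F^l|-1$ for all $l$, and*
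$$g_i+3\sum_{j\in\mathcal D_R}c(j,i)\le(1+4\varepsilon)\Phi(R).$$

*Proof* Let $\gamma=\varepsilon^2/(4M)$. Consider all triples $(K,h,\varphi)$ of the following form.

- The integer $h$ satisfies $0\le h<k$.
- The set $K$ is a union of at most $2(M+1/\gamma)$ canonical segments. It has one facility on level $k$ and at most $M$ on each level above $h$.
- The number $\varphi$ is zero, or a power of two between $(\gamma/\varepsilon)\min\{f_v:f_v>0\}$ and $(2\gamma/\varepsilon)\sum_vf_v$.

There are polynomially many triples, with an exponent depending only on $\varepsilon$.

Call a path $P$ *admissible* if its facilities above level $h$ lie in $K$ and $\sum_{v\in P\setminus K}\lfloor kf_v/\varphi\rfloor\le k$. For $\varphi=0$ the second condition is replaced by $f(P\setminus K)=0$. This condition holds whenever $f(P\setminus K)\le\varphi$, and it implies $f(P\setminus K)\le2\varphi$. A shortest admissible path is found by dynamic programming.

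The admissible paths, if there are any, form a template. Its price is $f(K)+2M\varphi$, and
$$a_l=M-1\quad(l\le h),\qquad a_l=\max_{t\ge l}|K\cap\mathcal F^t|-1\quad(l>h).$$
The triples $(P,0,0)$ give (a).

For (b), let $h$ be the highest level on which $R$ has more than $M$ facilities, or $0$ if there is none. Go up through levels $1,\dots,h$, and mark a facility if at least $\gamma|\mathcal D_R|$ clients reach it without having passed a marked facility. This creates at most $1/\gamma$ marks. Also mark the at most $M$ facilities of $R$ on level $h+1$. The *head* of a client's route is the part before its first marked facility.

Take the union of the routes from the marked facilities to the root. Cut it at marked facilities and at merging points into at most $2(M+1/\gamma)$ segments. After its head, a route consists of whole segments. Replace each segment by the canonical one with the same endpoints, taking $w$ to be three times the number of clients that use it after their heads.

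Let $K$ be the union of the new segments. It has no more facilities than $R$ on any level, so the bounds on $a_l$ hold. Let $c'_j$ be the length of the route of $j$ with its old head and the new segments. By the choice of $w$,
$$f(K)+3\sum_{j\in\mathcal D_R} c'_j\le\Phi(R).$$

Every facility lies in fewer than $\gamma|\mathcal D_R|$ heads, so the average opening cost of a head is at most $\gamma f(R)$. Choose $\varphi$ between $\gamma f(R)/\varepsilon$ and twice this value. Then $2M\varphi\le\varepsilon f(R)$, and all but an $\varepsilon$ fraction of the new routes are admissible.

Let $j_0$ have the shortest admissible new route. By (1), a client $j$ with an inadmissible route has $c(j,i)\le c'_j+2c'_{j_0}$. The extra terms sum to at most $\frac{2\varepsilon}{1-\varepsilon}\sum_j c'_j\le3\varepsilon\sum_jc'_j$. This proves (b). □

We use the following linear program, where $i$ ranges over $\mathcal I$.
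$$
\begin{aligned}
\min\quad&\sum_ig_iy_i+3\sum_{i,j}c(j,i)x_{ij}\\
\text{s.t.}\quad&\sum_ix_{ij}=1,\qquad 0\le x_{ij}\le y_i&&\forall i,j,\\
&\sum_iy_i\le m,\qquad\sum_ia_l(i)y_i\le(1-6\varepsilon)e_l&&\forall l.
\end{aligned}\tag{3}
$$

**Lemma 3** *The value of (3) is at most $(1+22\varepsilon)\Phi$.*

*Proof* For each tree, serve its clients with weight $1-6\varepsilon$ by the template of Lemma 2(b), and with weight $6\varepsilon$ by the path of Lemma 1. This is feasible because $\sum_R(|R\cap\mathcal F^l|-1)\le e_l$. The tree contributes at most $(1+4\varepsilon)\Phi(R)+6\varepsilon\cdot3\Phi(R)$ to the objective. □

## 3 Rounding algorithm

Let $y$ come from an optimal solution of (3). We regard it as a mass on the templates, which may be cut into pieces. The cost of the unit of mass nearest to client $j$ is
$$C_j(y)=\int_0^\infty z_j(\rho)\,d\rho,\qquad z_j(\rho)=\big(1-y\{i:c(j,i)\le\rho\}\big)_+ .$$
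Algorithm 1 replaces $y$ by a multiset of templates, each standing for mass $1/Q$.

**Algorithm 1**

**Step 1.** Scan the clients by nondecreasing $C_j(y)$. Client $j$ becomes a *representative* unless an earlier representative is within distance $10C_j(y)/\varepsilon^2$. If there is only one representative, put $y'=y$ and $Z=\emptyset$, and go to Step 3.

Otherwise, for each representative $u$, let $\nu(u)$ be a nearest other representative, and put
$$\delta_u=d(u,\nu(u)),\qquad B_u=\{i:c(u,i)<\delta_u/2\},\qquad\eta_u=(1-y(B_u))_+ .$$
The *core* of $u$ is the mass $9/10$ nearest to $u$.

**Step 2.** Select each representative $u$ independently with probability $5\eta_u/4$. Let $Z$ consist of the selected representatives that are not $\nu(u)$ for any selected $u$. Obtain $y'$ by deleting the cores of the members of $Z$, and scaling up the core of every other representative $u$ so that it gains mass $\eta_u$.

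**Step 3.** For each representative $u\notin Z$, cut the unit of $y'$-mass nearest to $u$ into $Q$ slices of mass $1/Q$. Cut the remaining mass into slices of mass $1/Q$ and at most one lighter slice. From each slice, independently, draw at most one template, each with probability $Q$ times its mass in the slice. The drawn templates are called *copies*, and $N$ is their number.

Step 1 ensures that $C_u(y)$ and $C_{\nu(u)}(y)$ are below $\varepsilon^2\delta_u/10$. By Markov's inequality, the core of $u$ lies within $\varepsilon^2\delta_u$ of $u$, and
$$\eta_u\le2C_u(y)/\delta_u\le\varepsilon^2/5.\tag{4}$$
The sets $B_u$ are disjoint by (1), and $y'(B_u)\ge1$ for $u\notin Z$. Hence the units in Step 3 are disjoint. If $u\in Z$ then $\nu(u)\notin Z$, so $N\ge Q$.

**Lemma 4** *We always have $y'\le(1+\varepsilon)y$. With probability at least $1-2\varepsilon$, we have $N\le Q(m+6/\varepsilon)$.*

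*Proof* The first claim follows from (4). Let $\eta=\sum_u\eta_u$. By Chebyshev's inequality, at least $5\eta/4-\sqrt{2\eta/\varepsilon}$ representatives are selected, except with probability $\varepsilon$.

The expected number of $u$ with both $u$ and $\nu(u)$ selected is at most $\varepsilon^2\eta$. This number is therefore at most $\varepsilon\eta$, except with probability $\varepsilon$. When both events hold, the total mass grows by at most
$$\eta-0.9|Z|\le\sqrt{2\eta/\varepsilon}-\eta/10\le5/\varepsilon .$$
Finally, $N\le Q\sum_iy'_i+1$. □

Let $\hat C_j$ be the average of $c(j,i)$ over the $Q$ copies nearest to $j$.

**Lemma 5** *There are clients $\pi(j)$, determined by Step 2, such that $b_j=d(j,\pi(j))+3\hat C_{\pi(j)}$ satisfies $\mathbb E\,b_j\le3(1+6\varepsilon)C_j(y)$.*

*Proof* Call $j$ *near* a representative $u$ if $d(j,u)\le\varepsilon\delta_u$. A client is near at most one representative. Put $\pi(j)=\nu(u)$ if $j$ is near some $u\in Z$, and $\pi(j)=j$ otherwise. We first show
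$$\mathbb E\big[d(j,\pi(j))+3C_{\pi(j)}(y')\big]\le3(1+\varepsilon)C_j(y).\tag{5}$$
This is trivial if there is only one representative.

*Case 1: $j$ is near $u$.* Suppose $u\notin Z$. The ball of radius $(1/2+\varepsilon)\delta_u$ around $j$ contains $B_u$ and meets no other core, so no value $z_j(\rho)$ increases. For $2\varepsilon\delta_u\le\rho<(1/2-\varepsilon)\delta_u$, the ball of radius $\rho$ lies in $B_u$ and contains the core of $u$, so $z_j(\rho)$ drops by $\eta_u$. Thus
$$C_j(y')\le C_j(y)-(1/2-3\varepsilon)\eta_u\delta_u .$$
If $u\in Z$, apply this inequality to the client $\nu(u)$. It shows that the bracket in (5) is at most $(1+\varepsilon)\delta_u+3C_{\nu(u)}(y)\le(1+2\varepsilon)\delta_u$. The expectation is therefore at most
$$3C_j(y)-(3/2-9\varepsilon)\eta_u\delta_u+\tfrac54(1+2\varepsilon)\eta_u\delta_u\le3C_j(y).$$

*Case 2: $j$ is near no representative.* If $j$ uses mass in a deleted core of $u$, move that part of its assignment to $B_{\nu(u)}$. There is room because $y'(B_{\nu(u)})\ge1$. The old distance is at least $\varepsilon\delta_u/2$, and it grows by at most $2\delta_u$. The deletion has probability at most $\varepsilon^2/4$. This proves (5).

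Now condition on Step 2, and define $z'$ from $y'$. Let $v$ be a client, and let $u\notin Z$ be a representative at distance $a$ from $v$. If $X_\rho$ counts the copies within $\rho$ of $v$, then $\hat C_v=\int_0^\infty(1-X_\rho/Q)_+\,d\rho$.

The variable $X_\rho$ is a sum of independent indicators, so its variance is at most its mean $\mu$. Hence
$$\mathbb E(1-X_\rho/Q)_+\le z'_v(\rho)+Q^{-1/2}.$$
For $\mu>Q$ this uses $(1-X_\rho/Q)_+\le(1-X_\rho/\mu)_+$.

For $\rho>a/\varepsilon$ we instead count only the $Q$ copies drawn for $u$. This gives
$$\mathbb E(1-X_\rho/Q)_+\le z'_u(\rho-a)\le z'_v(\rho-2a)\le z'_v((1-2\varepsilon)\rho).$$
Integrating the two bounds,
$$\mathbb E\,\hat C_v\le\frac{C_v(y')}{1-2\varepsilon}+\frac a{\varepsilon\sqrt Q}.\tag{6}$$

Every client $j$ has a representative $u$ within $10C_j(y)/\varepsilon^2$ with $C_u(y)\le C_j(y)$. Either $u$ or $\nu(u)$ lies outside $Z$. By (4), the expected distance from $\pi(j)$ to the representatives outside $Z$ is at most $10C_j(y)/\varepsilon^2+\frac54\eta_u\delta_u\le11C_j(y)/\varepsilon^2$. Combining this with (5) and (6) proves the lemma. □

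We measure distances between copies by $s$, except that a copy has distance zero to itself. A set of exactly $Q$ copies is *isolated* if its diameter is less than $\varepsilon$ times its distance to the other copies. An isolated set consists of the $Q$ copies nearest to any of its members, so distinct isolated sets are disjoint. Copies in no isolated set are *loose*, and $L$ is their number.

**Algorithm 2**

**Step 1.** Scan the pairs of copies by nondecreasing distance. Add a pair as an edge of a graph $G$ if both copies still have degree less than $\Delta$. The length of the edge is their distance.

**Step 2.** For each copy $i$, take one witness for each incident edge, and one client minimizing $c(j,i)$. Let $T_i$ consist of a shortest path in template $i$ for each of these at most $M$ clients.

**Step 3.** Partition $G$ greedily into $\Delta+1$ independent sets, and process them in turn. Each copy takes one of the colors $1,\dots,Q$. It chooses a color maximizing the distance to its nearest already colored neighbor of that color, taken as infinite if there is none. Each copy breaks ties by its own uniformly random ordering of the colors.

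**Step 4.** Make each loose copy a *seed* independently with probability $\sigma$. If a loose copy has $\Delta$ loose neighbors and none of them was chosen in this way, make it a seed too.

**Step 5.** Let $O_\theta$ consist of the seeds and the copies of color $\theta$. Output the bundles $T_i$ for $i\in O_1$.

**Lemma 6** *Every isolated set receives all $Q$ colors. If distinct copies $i,i'$ have the same color, then one of them is within distance $(1+\varepsilon)s(i,i')$ in $G$ of every set $O_\theta$.*

*Proof* The pairs inside an isolated set are scanned before the pairs leaving it, and $\Delta\ge Q$. So the set is a clique. Each member prefers a color not yet used in the set to any used one. This proves the first claim.

Let $r=s(i,i')$. If $i$ and $i'$ are adjacent, the later of the two chose a color that already occurred on a neighbor within distance $r$. By the rule of Step 3, every color occurred on such a neighbor.

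If they are not adjacent, one of them, say $i$, has $\Delta$ edges of length at most $r$. There are three cases.

- If $i$ lies in an isolated set, then $i'$ lies outside it. That set supplies all colors within $\varepsilon r$.
- If $i$ is loose and has a neighbor in an isolated set, that set supplies all colors within $(1+\varepsilon)r$.
- Otherwise $i$ or one of its neighbors is a seed. □

Put $\Lambda=(\Delta+1)^{2\Delta+2}$ and $b=\sum_jb_j$.

**Lemma 7** *Condition on the copies.*

*(a) The expected connection cost of the output is at most $(1+\varepsilon)b$.*

*(b) Each copy lies in $O_1$ with probability at most $1/Q+2\sigma\le(1+\varepsilon)/Q$.*

*(c) For weights $0\le w_i\le w$, the variance of $\sum_{i\in O_1}w_i$ is at most $\Lambda w\sum_iw_i$.*

*Proof* The bundle $T_i$ contains a shortest path of the client nearest to $i$. So (1) gives
$$c(j,T_i)\le3c(j,i).\tag{7}$$
Suppose a walk in $G$ of length $r$ leads from $i$ to $i'$. Let its last edge be $i''i'$, with witness $v$. By (1) and (2),
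$$c(j,T_{i'})\le d(j,v)+c(v,i')\le c(j,i'')+s(i'',i')\le c(j,i)+r.\tag{8}$$

Let $c_1\le\dots\le c_Q$ be the distances from $j$ to its $Q$ nearest copies. Let $t$ be the first position at which a color repeats, or $Q+1$ if none does. By (7), the sets $O_\theta$ of the first $t-1$ colors serve $j$ at costs at most $3c_1,\dots,3c_{t-1}$.

If $t\le Q$, the two copies of the repeated color are within $2c_t$ of each other. Lemma 6, (7) and (8) then show that every $O_\theta$ serves $j$ at cost at most $(3+2\varepsilon)c_t$. The average cost of $j$ over all colors is therefore at most $(3+2\varepsilon)\hat C_j$.

The distribution of the coloring is invariant under permutations of the colors, and is independent of the seeds. So the same bound holds for the expected cost under $O_1$. Applying it to $\pi(j)$ and using (1) proves (a).

By the same symmetry, each copy has color 1 with probability $1/Q$. It is a seed with probability at most $\sigma+(1-\sigma)^\Delta\le2\sigma$. This proves (b).

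Whether $i\in O_1$ depends only on random choices within $\Delta+1$ edges of $i$. Each such indicator is therefore correlated with at most $\Lambda$ indicators, including itself. This proves (c). □

The whole algorithm uses two more constants:
$$\tau_0=4\Lambda MQ/\varepsilon^4,\qquad\tau_1=6/\varepsilon+\Lambda/(\varepsilon\sigma)+M\tau_0/\varepsilon .$$

**Algorithm 3**

**Step 1.** Solve (3), and run Algorithms 1 and 2.

**Step 2.** If $i\in O_1$ has $a_l(i)>0$ on a level with $e_l<\tau_0$, split $T_i$ into single paths. Let $\mathcal S$ be the resulting family of bundles.

**Step 3.** Discard the run if one of the bounds in Lemma 8 fails. If $|\mathcal S|>m$, apply Lemma 9 when $L\ge\tau_1/\sigma$, and Lemma 10 otherwise.

**Step 4.** Repeat Steps 1–3 independently $\lceil n/\varepsilon\rceil$ times for each $m$. Return the cheapest feasible solution found, or any single path if none was found.

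## 4 Analysis

We first bound the number of bundles and their excess, and then remove the surplus bundles.

**Lemma 8** *With probability at least $1-5\varepsilon$, all of the following hold: $N\le Q(m+\tau_1)$; $|\mathcal S|\le m+3\sigma L+\tau_1$; and the total excess of $\mathcal S$ on each level $l$ is at most $e_l$.*

*Proof* By Lemma 4, $N/Q\le m+6/\varepsilon$ except with probability $2\varepsilon$. Each isolated set contributes exactly one copy to $O_1$. Lemma 7 and Chebyshev's inequality, applied to the loose copies, give
$$|O_1|\le N/Q+2\sigma L+\sqrt{\Lambda L/\varepsilon}\le N/Q+3\sigma L+\Lambda/(\varepsilon\sigma)$$
except with probability $\varepsilon$.

Let $Y_l=\frac1Q\sum_ia_l(i)$, summed over all copies, and let $X_l=\sum_{i\in O_1}a_l(i)$. The excess of $\mathcal S$ on level $l$ is at most $X_l$.

Given $y'$, the variable $Y_l$ is a sum of independent terms, one per slice. Its mean is at most $(1-5\varepsilon)e_l$ and its variance is at most $Me_l$. Given copies with $Y_l\le(1-4\varepsilon)e_l$, Lemma 7 shows that $X_l$ has mean at most $(1-3\varepsilon)e_l$ and variance at most $\Lambda MQe_l$. For $e_l>0$ it follows that
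$$\Pr[X_l>(1-2\varepsilon)e_l]\le\frac{2\Lambda MQ}{\varepsilon^2e_l}.\tag{9}$$

Group the levels with $e_l\ge\tau_0$ by the integer $t$ with $\tau_0(1+\varepsilon)^t\le e_l<\tau_0(1+\varepsilon)^{t+1}$. Apply (9) to the lowest level of each group. The failure probabilities sum to at most $4\Lambda MQ/(\varepsilon^3\tau_0)=\varepsilon$. Since $X_l$ is nonincreasing in $l$, success gives $X_l\le e_l$ on all these levels.

Let $l^*$ be the lowest level with $e_{l^*}<\tau_0$, if there is one. Then $\mathbb EX_{l^*}\le\tau_0$, so $X_{l^*}\le\tau_0/\varepsilon$ except with probability $\varepsilon$. Step 2 of Algorithm 3 splits at most $X_{l^*}$ bundles, and so adds at most $M\tau_0/\varepsilon$ to their number. Afterwards the excess is zero on all levels $l\ge l^*$. □

In the next two proofs, clients are assigned to nearest bundles of the current family, and $n_T$ is the number assigned to $T$. For another family $\mathcal S'$, put $\ell_T=\min_{T'\in\mathcal S'}s(T,T')$. Every client $j$ assigned to $T$ has $\ell_T\le c(j,T)+c(j,\mathcal S')$. Hence
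$$\sum_{T\in\mathcal S}n_T\ell_T\le C(\mathcal S)+C(\mathcal S').\tag{10}$$

**Lemma 9** *Suppose the bounds of Lemma 8 hold, $|\mathcal S|>m$ and $L\ge\tau_1/\sigma$. In polynomial time we can reduce $\mathcal S$ to $m$ of its bundles, increasing the connection cost by at most $\varepsilon(C(\mathcal S)+b)$.*

*Proof* Let $r_i$ be the smallest radius at which the ball around copy $i$ contains $Q$ copies. Scan the copies by nondecreasing $r_i$, and greedily choose disjoint balls of radius $3r_i/\varepsilon$. Let $\mathcal S'$ consist of the templates at their centers. This family is used only for comparison and is not opened.

A chosen ball with exactly $Q$ copies is isolated. So the number $q$ of such balls is at most $(N-L)/Q$. All other chosen balls have at least $Q+1$ copies. Therefore
$$|\mathcal S'|\le\frac{N+q}{Q+1}\le\frac NQ-\frac L{Q(Q+1)}\le m-\frac L{4Q^2},$$
where the last step uses $\tau_1\le\sigma L$.

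Every copy $i$ is within $6r_i/\varepsilon$ of a center. If $i$ is the copy nearest to client $j$, then $r_i\le2Q\hat C_j$. Also $\hat C_j\le b_j$ by (1). Hence $C(\mathcal S')\le13Qb/\varepsilon$.

Group the bundles of $\mathcal S$ by their nearest member of $\mathcal S'$. In each group protect one bundle with the smallest $\ell_T$. By (2), the clients of an unprotected bundle $T$ can move to the protected bundle of its group at extra cost at most $2n_T\ell_T$.

We must remove $t=|\mathcal S|-m\le4\sigma L$ bundles, and at least $t+L/(4Q^2)$ are unprotected. Remove the $t$ unprotected bundles with the smallest $n_T\ell_T$. By (10), the increase is at most
$$32\sigma Q^2\big(C(\mathcal S)+13Qb/\varepsilon\big)\le\varepsilon(C(\mathcal S)+b).\qquad\square$$

If $L<\tau_1/\sigma$, Lemma 8 gives $|\mathcal S|\le m+\tau$ for the constant $\tau=4\tau_1$.

**Lemma 10** *Suppose $m<|\mathcal S|\le m+\tau$. In polynomial time we can produce a list of families with the following property. If $C(\mathcal S)\le2\Phi$, the list contains either $m$ bundles of $\mathcal S$ with connection cost at most $C(\mathcal S)+\varepsilon\Phi$, or at most $m$ paths with total cost at most $(1+8\varepsilon)\Phi$.*

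*Proof* Let $\lambda_T$ be the $s$-distance from $T$ to the nearest other bundle of the current family. Repeatedly remove a bundle minimizing $n_T\lambda_T$, until $m$ remain, and list the result. Each removal costs at most $n_T\lambda_T$. For every intermediate family, including the first, also run the enumeration described below.

If every removal has $n_T\lambda_T\le\varepsilon\Phi/\tau$, the first alternative holds. Otherwise consider the first family in which all bundles have $n_T\lambda_T>\varepsilon\Phi/\tau$. It has more than $m$ bundles and connection cost at most $3\Phi$.

Let $\mathcal P$ be the $m$ paths of Lemma 1, whose total cost is at most $\Phi$. Call $T$ *pinned* if some $P_T^*\in\mathcal P$ has $s(T,P_T^*)\le\varepsilon\lambda_T$. By (10) with $\mathcal S'=\mathcal P$, at most $4\tau/\varepsilon^2$ bundles are not pinned. By (2), distinct pinned bundles have distinct paths $P_T^*$. So the set $\mathcal V$ of remaining paths of $\mathcal P$ also has size at most $4\tau/\varepsilon^2$. We enumerate all choices for the unpinned bundles and for $\mathcal V$, and consider the correct choice.

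For pinned $T$, let $J_T=\{j:c(j,T)\le\lambda_T/3\}$. These sets are disjoint. Among the canonical paths $P$ with $s(T,P)\le\varepsilon\lambda_T$, choose $P_T$ minimizing
$$f(P)+\sum_{j\in J_T}\min\{c(j,P),c(j,\mathcal V)\}.$$
List $\mathcal V$ together with the paths $P_T$.

For $j\in J_T$ and pinned $T'\ne T$, we have
$$c(j,P_T^*)\le(1/3+\varepsilon)\lambda_T<(2/3-\varepsilon)s(T,T')\le c(j,P_{T'}^*).$$
So $\mathcal P$ serves $j$ by $P_T^*$ or by $\mathcal V$. Since $P_T^*$ was a candidate for $P_T$, the opening costs plus the connection costs of the clients in $\bigcup_TJ_T$ are no larger than for $\mathcal P$.

Any other client $j$ that $\mathcal P$ serves by $P_T^*$ has $c(j,P_T^*)\ge(1/3-\varepsilon)\lambda_T\ge\lambda_T/4$. Thus
$$c(j,P_T)\le c(j,P_T^*)+2\varepsilon\lambda_T\le(1+8\varepsilon)c(j,P_T^*).$$
Clients served by $\mathcal V$ keep their paths. This gives the second alternative. □

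**Theorem 1** *For every fixed $\varepsilon>0$ there is a randomized algorithm for the metric $k$-level facility location problem with cardinality constraints that runs in polynomial time, with $k$ part of the input. Its output is always feasible. With probability at least $1-e^{-n}$, its cost is at most $(1+\varepsilon)(F^*+3C^*)$ for every feasible solution with opening cost $F^*$ and connection cost $C^*$.*

*Proof* Consider one run with the correct $m$, and let
$$W=\sum_{i\in O_1}g_i+(1+\varepsilon)C(\mathcal S)+\varepsilon b .$$
Each $T_i$ has at most $M$ paths, so the first term bounds the opening cost of $\mathcal S$. Splitting bundles changes neither the open facilities nor the connection cost. Lemmas 3, 4, 5 and 7 give
$$\mathbb EW\le(1+O(\varepsilon))\Big(\sum_ig_iy_i+3\sum_jC_j(y)\Big)\le(1+O(\varepsilon))\Phi .$$

By Markov's inequality, $W\le(1+12\varepsilon)\mathbb EW$ with probability at least $6\varepsilon$. With probability at least $\varepsilon$, this bound and those of Lemma 8 hold together. In that case $C(\mathcal S)\le2\Phi$, since $\varepsilon$ is small.

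Removing bundles increases neither the opening cost nor the excess. So $\mathcal S$ itself, or the result of Lemma 9 or Lemma 10, is a feasible solution of cost at most
$$\max\{W+\varepsilon\Phi,\ (1+8\varepsilon)\Phi\}\le(1+O(\varepsilon))\Phi .$$
Some repetition succeeds with probability at least $1-e^{-n}$. Every enumeration has an exponent depending only on $\varepsilon$. Rescaling $\varepsilon$ completes the proof. □

## 5 Lower bound

We use the following form of the hardness of maximum coverage.

**Lemma 11** (Feige 1998; Feige et al. 2004) *Fix $\xi>0$. Given a set $U$, an integer $\kappa$ and a family $\mathcal A$ of subsets of $U$ of size $|U|/\kappa$, it is NP-hard to distinguish between the following cases.*

*Yes: some $\kappa$ sets cover $U$.*

*No: for every $x\ge0$, any $x\kappa$ sets cover at most a fraction $1-e^{-x}+\xi$ of $U$.*

The No condition is vacuous for $x\ge\ln(1/\xi)$, so only bounded $x$ matters. We may assume that $\mathcal A$ covers $U$. Fix an integer $H\ge2$ and take $\xi=H^{-2}$.

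**Lemma 12** *In the No case, let $A_t\subseteq\mathcal A^t$ for $1\le t\le H$, and let $A=\bigcup_tA_t$. Draw $u_1,\dots,u_H$ uniformly and independently from $U$. Let $V$ be the largest number of prefixes in $A$ of a sequence $(S_1,\dots,S_H)$ with $u_t\in S_t$ for all $t$. Then*
$$\mathbb EV^{3/2}\le\tfrac92\sum_t|A_t|\kappa^{-t}.$$

*Proof* For $\omega\in\mathcal A^t$, define $V_\omega=\mathbf 1[\omega\in A]+V'_\omega$. Here $V'_\omega=\max_{S\ni u_{t+1}}V_{\omega S}$ for $t<H$, and $V'_\omega=0$ for $t=H$. Thus $V=V_\emptyset$. Put
$$\Psi(\omega)=\sum_{r\ge1}\sqrt r\,\Pr[V_\omega\ge r],\qquad x_r=\frac1\kappa\sum_S\Pr[V_{\omega S}\ge r],$$
where sums over $S$ are empty if $t=H$.

The variables $V_{\omega S}$ do not depend on $u_{t+1}$. Conditioning on the later elements and using concavity gives
$$\Pr[V'_\omega\ge r]\le\min\{x_r,\ 1-e^{-x_r}+\xi\}.$$
If $\omega\notin A$, the first bound gives $\Psi(\omega)\le\frac1\kappa\sum_S\Psi(\omega S)$.

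If $\omega\in A$, we use the second bound and the inequality
$$\alpha(1-e^{-x})-\beta x\le\alpha-\beta-\beta\ln(\alpha/\beta)\le(\alpha-\beta)^2/\alpha\qquad(\alpha>\beta>0).$$
Taking $\alpha=\sqrt{r+1}$ and $\beta=\sqrt r$, we obtain
$$\Psi(\omega)\le1+\sum_{r=1}^H\Big(\sqrt r\,x_r+\frac1{4r^{3/2}}+\xi\sqrt{r+1}\Big)\le3+\frac1\kappa\sum_S\Psi(\omega S).$$
By induction, $\Psi(\emptyset)\le3\sum_t|A_t|\kappa^{-t}$. Finally, $\Psi(\emptyset)\ge\frac23\mathbb EV^{3/2}$. □

**Theorem 2** *For every $\varepsilon>0$ there is a constant $k$ for which the metric $k$-level facility location problem with cardinality constraints is NP-hard to approximate within $3-\varepsilon$, even when all opening costs are zero.*

*Proof* Let $k=H^2$. We call level $k+1-t$ *depth* $t$, and write $\bar t=H\lfloor(t-1)/H\rfloor$. The instance is as follows.

- The clients are the sequences $(u_1,\dots,u_k)\in U^k$. They form level 0.
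- The facilities of depth $t$ are the tuples $(S_1,\dots,S_t;u_1,\dots,u_{\bar t})$ with $S_a\in\mathcal A$, and $u_a\in S_a$ for $a\le\bar t$. At most $|U|^{\bar t}\kappa^{t-\bar t}$ of them may be opened.
- A facility of depth $t>1$ is joined to its parent, obtained by truncating the tuple to depth $t-1$. These edges form a forest.
- A client is joined to each facility of depth $k$ that agrees with it on the recorded elements and has $u_a\in S_a$ for all $a\le k$.

Edges have length one, and $d$ is the graph distance truncated at $3k$. The size is polynomial for fixed $H$.

In the Yes case, fix for each element a set of the cover containing it, and route each client through the sets fixed for its coordinates. This respects the bounds, and every client pays $k$.

In the No case, fix a feasible solution. For $0\le q<H$, let *block* $q$ consist of depths $qH+1,\dots,qH+H$. For a client $j=(u_1,\dots,u_k)$, let $V_q(j)$ be the largest number of open facilities among
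$$(S_1,\dots,S_t;u_1,\dots,u_{qH}),\qquad t\text{ in block }q,$$
over all choices of sets $S_a\ni u_a$.

Fix $u_1,\dots,u_{qH}$. Let $A_t$ consist of the suffixes $(S_{qH+1},\dots,S_{qH+t})$ of the open facilities of depth $qH+t$ that record these elements. By the cardinality bounds, the average of $|A_t|$ over $u_1,\dots,u_{qH}$ is at most $\kappa^t$. Lemma 12 and Jensen's inequality show that the average of $V_q(j)$ over all clients is at most $(9H/2)^{2/3}\le3H^{2/3}$.

A route of $j$ that is shorter than $3k$ is a walk in the graph visiting an open facility on every level. Its length is $k$ plus twice its number of steps to a lower level, which we call *downward* steps.

Consider the last visit of the walk to a client, say $j'$, and let $h$ be the highest level reached up to that visit. This part of the walk has at least $h$ downward steps. With $t=k+1-h$, all its vertices record the same elements $u_1,\dots,u_{\bar t}$. So $j'$ agrees with $j$ on these coordinates.

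After $j'$, the walk enters a leaf and stays in the forest. Since $\bar t$ is a multiple of $H$, at most $\sum_qV_q(j)$ of the facilities of depth at most $\bar t$ on the path from this leaf to its root are open. If such a facility of depth $a$ is closed, the walk must visit another facility of depth $a$. That visit comes after $j'$, because depth $a$ lies above level $h$. It therefore requires a downward step into depth $a$.

Since $h+\bar t\ge k-H$, the walk has at least $k-H-\sum_qV_q(j)$ downward steps. The average connection cost is thus at least
$$3k-2H-6H^{5/3}=\big(3-O(H^{-1/3})\big)k .$$
Taking $H$ large proves the theorem. □

## 6 Conclusion

For randomized polynomial-time algorithms and unrestricted $k$, the approximation threshold of metric $k$-level facility location with cardinality constraints is exactly 3, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The factor 3 is needed only on the connection cost of the comparison solution, while its opening cost is charged within $1+\varepsilon$. In particular, tripling the opening costs before running the algorithm gives $3F+C\le(3+\varepsilon)\mathrm{OPT}$. In the absence of penalties, this is the inequality in Theorem 1 of Zhang et al. (2023) with $3+\varepsilon$ in place of 6.

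The exponent of the running time grows very quickly as $\varepsilon$ decreases, so the algorithm is not practical. We leave open a faster or deterministic version, and the best ratio for each small $k$.
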